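# When does alternating projection solve multidimensional scaling exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multidimensional scaling (cMDS) does not, in general, return the $r$-dimensional Euclidean distance matrix $D_t$ nearest to its input. Sonthalia, Van Buskirk, Raichel and Gilbert introduced a spectral projection, Lower, and proposed to reach $D_t$ by running Dykstra's method with it. The set onto which Lower projects is not convex, so the usual convergence theory does not apply.

We determine when the method works for $n$ points in $\mathbb R^r$ whose squared distances carry Gaussian noise of standard deviation $\sigma=o(\sqrt n)$. There is a sharp threshold $\sigma_*=\rho\sqrt{n/(2\log n)}$, where $\rho$ is an explicit function of the data distribution. Below it, the iteration converges to the exact global optimum. Above it, the optimum is not even a limit point, and no modification of the input's diagonal makes Lower return a distance matrix.

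We also find the rate. Dykstra's method needs $\Theta(n)$ eigendecompositions per digit of accuracy. A longer step reduces this to $O(1)$ throughout the convergent regime.

## 1 Introduction

Multidimensional scaling places $n$ objects in $\mathbb R^r$ so that their squared distances match a given symmetric matrix $D$. We take $D$ to be hollow, meaning that its diagonal is zero. Let $\mathcal E(r)$ be the set of squared distance matrices of $n$ points in $\mathbb R^r$. The SSTRESS problem asks for

$$D_t\in\operatorname*{argmin}_{D'\in\mathcal E(r)}\|D-D'\|_F^2.\tag{1}$$

Under Gaussian noise, this is the maximum likelihood estimate. The cMDS algorithm optimizes a different objective, and its SSTRESS can even grow with $r$ [17, 19].

Sonthalia et al. [17] relax "hollow" to "trace zero". This enlarges $\mathcal E(r)$ to a cone $\kappa(r)$, onto which their algorithm Lower projects with one eigendecomposition. Applied to $D$, it gives a matrix $D_l$. To get $D_t$, they propose to alternate between $\kappa(r)$ and the hollow matrices by Dykstra's method. They report that computing $D_t$ takes hundreds of rounds on larger inputs. We ask whether this iteration does lead from $D_l$ to $D_t$, how much noise it survives, and whether it has to be slow.

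For convex sets, Dykstra's method converges and is a form of dual ascent [10, 13]. With a rank constraint, the available results are conditional or local. Qi and Yuan [16] study the Lagrangian dual of (1) and conditions under which it certifies optimality. Andersson et al. [1] describe limit points of nonconvex dual ascent with decreasing steps. Hou et al. [11] give dual algorithms with fast local convergence and apply them to distance matrices. Other work shows that extra dimensions remove spurious local minima when the distances are exact [7, 8, 21], or bounds the statistical error of cMDS [20]. We know of no earlier guarantee that (1) can be solved exactly at a noise level growing with $n$, and no result locating where its duality gap opens.

The nearest analogues concern synchronization. For phases, Zhong and Boumal [22], improving on [3], prove that a relaxation is tight for $\sigma\le c\sqrt{n/\log n}$. We borrow their leave-one-out technique. For signs, Bandeira [2] obtains a sharp constant, but there the candidate optimum is the planted signal. Our optimum moves with the noise and has no closed form, so ruling out every certificate requires a different argument.

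**Contributions.**

1. We find the threshold for the iteration, including its constant, in every fixed dimension and for every compactly supported, nondegenerate data distribution.
2. Below the threshold, we bound the rate from both sides and speed the method up by a factor of order $n$. The exact optimum then costs $O(1)$ runs of Lower per digit.
3. Above the threshold, we show that a duality gap opens. The proof sets a Lipschitz estimate, which the noise itself creates, against a topological obstruction.

## 2 Preliminaries and Background

**Notation.** We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $|\cdot|$ for the norm of a vector of bounded dimension. Let $V=I-\mathbf 1\mathbf 1^T/n$. A *configuration* is a matrix $X\in\mathbb R^{n\times r}$ with $X^T\mathbf 1=0$. Its rows $x_j$ are treated as column vectors. Let $\mathcal G$ be the set of matrices $XX^T$, and put $\mathrm{EDM}(H)_{ij}=H_{ii}+H_{jj}-2H_{ij}$.

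If $A$ is symmetric with trace zero and $H=-VAV/2$, splitting $\mathbb R^n$ into $\mathbf 1^\perp$ and $\mathbb R\mathbf 1$ gives

$$\|A\|^2=4\|H\|^2+4(\operatorname{tr}H)^2+\tfrac2n\|VA\mathbf 1\|^2.\tag{2}$$

In particular, as in [17, 19], every symmetric $H$ with $H\mathbf 1=0$ satisfies

$$\|\mathrm{EDM}(H)\|^2=4\|H\|^2+2n\|\operatorname{diag}H\|^2+2(\operatorname{tr}H)^2.\tag{3}$$

**The Lower projection.** The cone $\kappa(r)$ consists of the symmetric, trace zero matrices $L$ with $G=-VLV/2\in\mathcal G$. Its hollow members form $\mathcal E(r)$. For symmetric $M$ of trace zero, $\mathrm{Lower}(M)$ denotes any nearest point $L$ of $\kappa(r)$.

Put $B=-VMV/2$. By (2), $VL\mathbf 1=VM\mathbf 1$, and $G$ minimizes $\|G-B\|^2+(\operatorname{tr}G-\operatorname{tr}B)^2$ over $\mathcal G$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $B$ on $\mathbf 1^\perp$, with eigenvectors $u_a$. Von Neumann's trace inequality gives (compare [17, Theorems 2 and 3])

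$$G=\sum_{a\le r}(\mu_a-\theta)_+u_au_a^T,\qquad\theta=\operatorname{tr}G-\operatorname{tr}B.\tag{4}$$

These equations determine $\theta$, and $L$ is unique if $\mu_r>\mu_{r+1}$.

**The iteration.**

> **Algorithm 1** (Iterated Lower with step $\eta$). Set $M_0=D$. For $k=0,1,\dots$, set
> $$L_k=\mathrm{Lower}(M_k),\qquad M_{k+1}=M_k-\eta\operatorname{Diag}(\operatorname{diag}L_k).$$

Thus $L_0=D_l$. The method of [17] is the case $\eta=1$. Indeed, its next input to Lower is the hollow part of $L_k$ plus the correction $M_k-L_k$. Its other correction is diagonal and is erased by the hollow projection.

Every $M_k$ has the form $M=D-2n\operatorname{Diag}\tau$ with $\tau\perp\mathbf 1$. Reading off the diagonal of $G=-VLV/2$ shows that $\operatorname{diag}L=-2g(\tau)$, and Algorithm 1 becomes

$$\tau^{k+1}=\tau^k-hg(\tau^k),\qquad g(\tau)=V(2\tau+\operatorname{diag}G-D\mathbf 1/n),\qquad h=\eta/n.\tag{5}$$

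The trace of $B$ does not depend on $\tau$. Adding the optimality inequalities at $\tau$ and $\tau'$ therefore gives $\langle G-G',B-B'\rangle\ge0$. So, however ties are broken,

$$\langle g(\tau)-g(\tau'),\tau-\tau'\rangle\ge2\|\tau-\tau'\|^2.\tag{6}$$

**Definition 1.** $D$ is *tight* if some value of $\mathrm{Lower}(D-2n\operatorname{Diag}\tau)$ is hollow for some $\tau\perp\mathbf 1$.

Such a $\tau$ is a Lagrange multiplier that closes the duality gap of (1).

**Noise model.** Fix a compactly supported distribution $\pi$ on $\mathbb R^r$ with mean zero and covariance $\Sigma\succ0$. Let $\lambda$ be the least eigenvalue of $\Sigma$. For each $n$, let $Z$ be a deterministic configuration. We assume that the empirical distribution of its rows converges weakly to $\pi$, and that $\max_j\operatorname{dist}(z_j,\operatorname{supp}\pi)\to0$. A centered i.i.d. sample qualifies almost surely. Note that $\Sigma_n=Z^TZ/n\to\Sigma$. The input is

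$$D=\mathrm{EDM}(ZZ^T)+N,\qquad N=\sigma W,$$

where $W$ is symmetric and hollow with independent standard Gaussian entries above the diagonal. This is the type of perturbation used in the experiments of [17].

We always take $n$ large. Positive constants $c,C$ depend only on $\pi$ and on parameters declared fixed. The $o(1)$ terms are uniform over all indices, and "w.h.p." means with probability tending to one.

**Alignment.** We rotate every configuration so that $Z^TX$ is symmetric positive semidefinite, which minimizes $\|X-Z\|$. Then

$$\|X-Z\|\le\tfrac{C}{\sqrt n}\|XX^T-ZZ^T\|,\qquad\|X'-X\|\le\tfrac{C}{\sqrt n}\|X'X'^T-XX^T\|,\tag{7}$$

where the second bound requires $\|X-Z\|,\|X'-Z\|=o(\sqrt n)$. The first is [18, Lemma 5.4]. For the second, let $\Delta=X'-X$. The Gram matrices differ by $\Delta Z^T+Z\Delta^T$ up to an error $o(\sqrt n)\|\Delta\|$. Since $Z^T\Delta$ is symmetric, this main term has squared norm $2\|\Delta Z^T\|^2+2\|Z^T\Delta\|^2\ge cn\|\Delta\|^2$.

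## 3 Theoretical Results

Define $\sigma_*=\rho\sqrt{n/(2\log n)}$, where

$$\rho^2=4\lambda^2+\min_{z\in\operatorname{supp}\pi,\;x\in\mathbb R^r}\Big[4\lambda^2x^T\Sigma^{-1}x+4(z-x)^T(\Sigma-\lambda I)(z-x)+(|z|^2-|x|^2)^2\Big].\tag{8}$$

**Theorem 1.** *Fix $0<\epsilon<1$.*

*(a) There are $c,C>0$ such that the following holds w.h.p. whenever $\sigma\le(1-\epsilon)\sigma_*$ and $1\le\eta\le cn$. The matrix $D$ is tight, $D_t$ is unique, and for all $k\ge0$,*

$$c\Big(1-\frac{C\eta}n\Big)^k\|D_l-D_t\|\;\le\;\|L_k-D_t\|\;\le\;C\Big(1-\frac\eta n\Big)^k\|D_l-D_t\|.$$

*(b) If $\sigma\ge(1+\epsilon)\sigma_*$ and $\sigma=o(\sqrt n)$, then w.h.p. $D$ is not tight. Moreover, for any steps and any tie breaking, no solution of (1) is a limit point of the $L_k$ or of their hollow parts.*

So reaching a small relative error $\alpha$ takes $\Theta(n\log(1/\alpha))$ rounds with Dykstra's step $\eta=1$, and $O(\log(1/\alpha))$ rounds with $\eta=cn$.

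We now state the ingredients. All proofs are in Appendix A. The first applies to every symmetric, hollow input.

**Proposition 1.** *(a) A hollow value of $\mathrm{Lower}(D-2n\operatorname{Diag}\tau)$ solves (1), and every solution of (1) is then a value of Lower at the same $\tau$.*

*(b) Let $D$ be tight, let $\mathrm{EDM}(G)$ solve (1) with $G\in\mathcal G$, and put $R=D-\mathrm{EDM}(G)$. Each $(R\mathbf 1)_j$ is at most twice the $r$th largest eigenvalue of $G$. Also, for all $G'\in\mathcal G$,*

$$\|D-\mathrm{EDM}(G')\|^2-\|R\|^2\ge2n\|\operatorname{diag}(G'-G)\|^2.$$

*(c) If $D$ is not tight, then $\|g(\tau)\|$ is bounded away from zero on $\mathbf 1^\perp$.*

**Where the threshold comes from.** Lift points to a paraboloid by $\ell(x)=(x,|x|^2)$, and give $\mathbb R^{r+1}$ the norm $|(w,b)|_\Sigma^2=4w^T\Sigma w+b^2$. Summarize the measurements of point $j$ by

$$p_j=(w_j,b_j)=\ell(z_j)+\frac1n\sum_lN_{jl}\psi_l,\qquad\psi_l=\big(-\tfrac12\Sigma^{-1}z_l,\;1\big).$$

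If the other points were known, placing point $j$ would asymptotically amount to minimizing $|\ell(x)-p_j|_\Sigma$. This is the squared-range localization problem of Beck et al. [4]. For $p=(w,b)$, its optimality conditions are

$$(\Sigma-tI)x=\Sigma w,\qquad2t+|x|^2=b,\qquad t\le\lambda.\tag{9}$$

The value $t=\lambda$ is the "hard case" of trust region methods [15]. It occurs on

$$\mathcal M=\big\{\big((I-\lambda\Sigma^{-1})x,\;|x|^2+2\lambda\big):x\in\mathbb R^r\big\}.$$

Expanding the square shows that $\rho$ is the $|\cdot|_\Sigma$-distance from $\ell(\operatorname{supp}\pi)$ to $\mathcal M$. The largest displacement $|p_j-\ell(z_j)|_\Sigma$ is about $\sigma\sqrt{2\log n/n}$, which reaches $\rho$ at $\sigma_*$. The next lemma separates the two sides.

**Lemma 1.** *(a) For $t<\lambda$, put $\varphi_p(t)=2t+|(\Sigma-tI)^{-1}\Sigma w|^2-b$. If $\mathcal K$ is compact and disjoint from $\mathcal M$, there is $\delta\in(0,\lambda/3)$ with $\varphi_p(t)\ge\delta$ for all $p\in\mathcal K$ and $t\in[\lambda-3\delta,\lambda)$.*

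*(b) Fix $(w_0,b_0)\in\mathcal M$ and $\zeta>0$. Let $\mathcal U=\{u\in\ker(\Sigma-\lambda I):|u|\le\zeta\}$. Let $\Gamma$ be the set of $(u,x)\in\mathcal U\times\mathbb R^r$ such that $x$ satisfies (9) for $p=(w_0+u,b_0+\zeta)$ and some $t$. There is $c_0>0$ such that the graph of every continuous map $\mathcal U\to\mathbb R^r$ contains a point at distance at least $c_0$ from $\Gamma$.*

**Below the threshold.** We will show that each coordinate of (5) nearly follows $t\mapsto t-h\varphi_{p_j}(t)$. Lemma 1(a) then keeps it away from $\lambda$, which preserves a spectral gap.

In Lemmas 2, 3 and 5, $s$ is a positive sequence tending to zero, $N$ and $N'$ are arbitrary symmetric, hollow noise matrices, and $P=N'-N$.

**Lemma 2.** *Fix $\delta\in(0,\lambda)$. Call $(N,\tau)$ admissible if $\|N\|_{\rm op}\le6sn$, $\tau\perp\mathbf 1$, $\|\tau\|\le2\sqrt{sn}$ and $\max_j\tau_j\le\lambda-\delta$. For such a pair, Lower has a unique value. Its configuration $X=X(N,\tau)$ satisfies $\|X-Z\|\le C(\|\tau\|+s\sqrt n)$ and*

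$$(\Sigma-\tau_jI+o(1))x_j=\Sigma z_j-\tfrac1{2n}(NX)_j+o(1).\tag{10}$$

*For a second admissible pair $(N',\tau')$,*

$$\|X'-X\|\le C\max_j|x_j|\,\|\tau'-\tau\|+\tfrac Cn\big(\|P\mathbf 1\|+\|PX\|\big).\tag{11}$$

**Above the threshold.** Now some $p_j$ lie near $\mathcal M$, where Lemma 1(b) prevents $x_j$ from being chosen continuously. We will show that tightness forces Lipschitz dependence on the input. By Proposition 1(b), tightness controls the changes in the norms $|x_j|$. The noise does the rest, because moving a few points changes the norms of many others.

**Lemma 3.** *Let $\|N\|_{\rm op}\le3sn$, and let $X$ be an optimal configuration for (1). Put $q_j=|x_j|^2-|z_j|^2$, let $\bar q$ be their mean, and put $t_j=\frac12((N\mathbf 1)_j/n-q_j-\bar q)$. Then $\|X-Z\|,\|q\|,\|t\|\le Cs\sqrt n$ and*

$$\Big(\frac{X^TX}n-t_jI\Big)x_j=\frac{X^TZ}nz_j-\frac{(NX)_j}{2n}+\frac{X^Tq}{2n}.\tag{12}$$

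*If $D$ is tight, then $t_j\le\lambda+o(1)$ for all $j$.*

**Lemma 4.** *Assume the hypotheses of Theorem 1(b), and put $s=\sigma/\sqrt n$. W.h.p. $N=\sigma W$ is* spreading*, meaning that $\|N\|_{\rm op}\le3sn$ and that every index set $T$ with $|T|\le s^{2/3}n$ has these properties:*

*(i) $\sum_{j\in T}N_{ij}^2\le s^{5/2}n^2$ for all $i$.*

*(ii) For every $U\in\mathbb R^{n\times r}$ whose rows vanish outside $T$, and every polynomial $f$ of degree at most two,*

$$\sum_{j\notin T}\big|z_j^T\Sigma_n^{-1}(NU)_j-f(z_j)\big|\ge c\,s\,n^{3/2}\|U\|.$$

**Lemma 5.** *Let $N'$ be spreading and let $\|N\|_{\rm op}\le3sn$. Take optimal configurations $X'$ and $X$, and put*

$$\Delta=X'-X,\qquad d=q'-q,\qquad\nu=\|d\|+(\|P\mathbf 1\|+\|PX\|)/n.$$

*Then $\|\Delta\|\le C\nu/s$ and $\max_i|(N'\Delta)_i|\le Cs^{1/4}n\nu$. If at least one of the two inputs is tight, then also*

$$n\|d\|^2\le\langle P,\mathrm{EDM}(X'X'^T-XX^T)\rangle.\tag{13}$$

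**Lemma 6.** *In the setting of Lemma 4, fix $K>0$, and let $\mathcal I$ be a deterministic set of at most $e^{K/s^2}$ indices. W.h.p. the following holds for every optimal configuration and every $i\in\mathcal I$. If $D$ is tight and $|p_i|\le K$, then $|x_i|\le C$, and $(x_i,t_i)$ satisfies (9) for $p_i$ up to errors $o(1)$.*

## 4 Examples

**Data that reach their mean.** By (8), $\rho\ge2\lambda$, with equality exactly when $0\in\operatorname{supp}\pi$. In that case

$$\sigma_*=\lambda\sqrt{2n/\log n},$$

so only the variance in the thinnest direction matters. The uniform distribution on the unit ball has $\rho=2/(r+2)$.

**Data with a hole.** Suppose $\Sigma=\lambda I$ and the support is at distance $a$ from the origin. Then $\rho^2=4\lambda^2+a^4$ if $a^2\le2\lambda$, and $\rho^2=4\lambda a^2$ otherwise. At equal covariance, a hole therefore raises the threshold. The uniform distribution on the unit sphere has $\rho=2/\sqrt r$ for $r\ge2$.

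**A small failure.** Let $D$ be an equilateral triangle and let $r=1$. By (6), at most one $\tau$ admits $g(\tau)=0$, and symmetry forces $\tau=0$. By (4) and (5), we would then have a nonzero $G=xx^T$ with $|x_1|=|x_2|=|x_3|$ and $x_1+x_2+x_3=0$, which is impossible. So the $L_k$ stay away from $\mathcal E(1)$.

**Scope.** Theorem 1 is asymptotic and takes $r$ to be the true dimension. We report no numerical experiments. Part (b) does not cover $\sigma$ of order $\sqrt n$ or larger. It also does not say that the iterates are poor approximations, or that other algorithms must fail.

## A Proofs

### Proof of Theorem 1(a)

Here we put $s=\sigma_*/\sqrt n$. W.h.p. $\|W\|_{\rm op}\le3\sqrt n$, and so $\|N\|_{\rm op}\le3sn$.

In coordinates orthonormal for $|\cdot|_\Sigma$, the vector $p_j-\ell(z_j)$ is centered Gaussian with covariance $(\sigma^2/n)(I+o(1))$. By a union bound, w.h.p. all these vectors have norm at most $(1-\epsilon/2)\rho$. All $p_j$ then lie in the closed $(1-\epsilon/4)\rho$-neighborhood $\mathcal K$ of $\ell(\operatorname{supp}\pi)$, which misses $\mathcal M$. Take $\delta$ from Lemma 1(a).

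**Auxiliary runs.** Let $N_i$ be row $i$ of $N$. Let $v_i$ be its projection onto the orthogonal complement of $\mathbf e_i$, $\mathbf 1$ and the columns of $Z$. Put $P_i=\mathbf e_iv_i^T+v_i\mathbf e_i^T$. The matrix $N-P_i$ is independent of $v_i$. On the event above,

$$\|P_i\mathbf 1\|=\|v_i\|\le3sn,\qquad\|N-P_i\|_{\rm op}\le6sn.$$

Run (5) with noise $N-P_i$, breaking ties measurably. Denote its map, iterates and configurations by $g^i$, $\tau^{k,i}$ and $X^{k,i}$. We have $\sigma\sqrt{\log n}\le C\sqrt n$ and $Z^Tv_i=0$, and $N_i-v_i$ lies in a fixed subspace of bounded dimension. Gaussian tail bounds therefore give, w.h.p., for all $i$ and all $k\le n^2$,

$$\|N_i-v_i\|\le C\sqrt n,\qquad|(X^{k,i})^Tv_i|\le C\sqrt n\,\|X^{k,i}-Z\|.\tag{14}$$

The rest is deterministic. Call $\tau\perp\mathbf 1$ *regular* if

- $\|\tau\|\le\sqrt{sn}$ and $\max_j\tau_j\le\lambda-2\delta$, and
- for each $i$ there is $k\le n^2$ with $\|\tau-\tau^{k,i}\|\le2s^{1/4}$.

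For these $i$ and $k$, the pairs $(N,\tau)$, $(N,\tau^{k,i})$ and $(N-P_i,\tau^{k,i})$ are admissible. In particular, (14) gives $|(X^{k,i})^Tv_i|\le C\sqrt s\,n$.

**Step 1: the coordinates decouple.** Let $\tau$ be regular, let $X=X(N,\tau)$, and put $m=\max_i|x_i|$ and $a=\max_i|X^Tv_i|/n$. We have

$$(NX)_i=(NZ)_i+X^Tv_i+(X-Z)^T(N_i-v_i),$$

and the last term is $o(n)$. So (10) reads

$$(\Sigma-\tau_iI+o(1))x_i=\Sigma w_i-\tfrac1{2n}X^Tv_i+o(1).$$

This gives $m\le C(1+a)$. Since $\|P_iX\|\le n(a+3sm)$, (11) gives $\|X-X^{k,i}\|\le C(s^{1/4}m+a+s)$. Hence

$$a\le C\sqrt s+3s\max_i\|X-X^{k,i}\|\le C\sqrt s+Cs(1+a).$$

It follows that $a\le C\sqrt s$ and $m\le C$. By (11), $X^{k,i}$ and $X(N,\tau^{k,i})$ also have bounded rows.

Now $VD\mathbf 1/n=Vb$, and the mean of $2\tau_j+|x_j|^2-b_j$ is $(\|X\|^2-\|Z\|^2)/n-\mathbf 1^TN\mathbf 1/n^2=o(1)$. Therefore

$$g(\tau)_j=\varphi_{p_j}(\tau_j)+o(1).\tag{15}$$

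**Step 2: contraction.** Let $\tau$ be regular, and let $\tau'$ be either regular or one of the nearby $\tau^{k,i}$. Both configurations have bounded rows, so (11) gives

$$\|g(\tau)-g(\tau')\|\le C\|\tau-\tau'\|.\tag{16}$$

None of the constants so far depends on $h$. Write $F(\tau)=\tau-hg(\tau)$. For $h\le c$, (6) and (16) yield

$$\|F(\tau)-F(\tau')\|^2\le(1-4h+Ch^2)\|\tau-\tau'\|^2\le(1-h)^2\|\tau-\tau'\|^2.\tag{17}$$

Applying (11) with $X^{k,i}$ as the unprimed configuration also gives

$$\|g(\tau^{k,i})-g^i(\tau^{k,i})\|\le C\sqrt s.\tag{18}$$

**Step 3: every iterate is regular.** We prove this by induction, together with $\|\tau^k-\tau^{k,i}\|\le s^{1/4}$ for $k\le n^2$. Both claims hold at $\tau^0=0$, and

$$\|g(0)\|\le C\|X(N,0)-Z\|+\|N\mathbf 1\|/n\le Cs\sqrt n.$$

Suppose they hold through step $k$. Applying (17) to consecutive iterates gives $\|g(\tau^l)\|\le(1-h)^l\|g(0)\|$ for $l\le k$. Summing the steps, we get $\|\tau^{k+1}\|\le\|g(0)\|\le\sqrt{sn}$.

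If $\tau^k_j\ge\lambda-3\delta$, then (15) and Lemma 1(a) show that this coordinate decreases. Otherwise we use $\varphi_{p_j}(t)\ge2t-C$. For $h\le c$, it gives

$$\tau_j^{k+1}\le(1-2h)\tau_j^k+Ch\le\lambda-2\delta.$$

If $k<n^2$, then (17) and (18) give

$$\|\tau^{k+1}-\tau^{k+1,i}\|\le(1-h)s^{1/4}+Ch\sqrt s\le s^{1/4}.$$

If $k\ge n^2$, then $\|\tau^{k+1}-\tau^{n^2}\|\le(1-1/n)^{n^2}\|g(0)\|\le s^{1/4}$, so the auxiliary iterates at time $n^2$ witness regularity. This completes the induction.

**Step 4: the limit.** The iterates converge to a regular $\tau^\infty$, and $g(\tau^\infty)=0$ by (16). Proposition 1(a) and the uniqueness in Lemma 2 show that Lower returns the unique $D_t$ there. By (2), (11), (6) and (16),

$$\|L_k-D_t\|\asymp\sqrt n\,\|\tau^k-\tau^\infty\|\asymp\sqrt n\,\|g(\tau^k)\|.$$

For the first lower bound, note that the last term of (2) equals $8n\|\tau^k-\tau^\infty\|^2$. Finally, (16) and (17) give

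$$(1-Ch)\|g(\tau^k)\|\le\|g(\tau^{k+1})\|\le(1-h)\|g(\tau^k)\|.\qquad\blacksquare$$

### Proof of Theorem 1(b)

Here $s=\sigma/\sqrt n$. Choose $z_0\in\operatorname{supp}\pi$ and $(w_0,b_0)\in\mathcal M$ with $|(w_0,b_0)-\ell(z_0)|_\Sigma=\rho$. Put $\beta=\epsilon\rho^2/16$.

**Step 1: many points land near $\mathcal M$.** Let $\mathcal I$ index the $\lceil\exp((1+\epsilon)\rho^2/(2s^2))\rceil$ points nearest to $z_0$. The hypothesis on $\sigma$ gives $|\mathcal I|\le n^{1/(1+\epsilon)}+1$, so these points tend to $z_0$ uniformly. For $i\in\mathcal I$, put

$$\tilde p_i=\ell(z_0)+\frac1n\sum_{j\notin\mathcal I}N_{ij}\psi_j.$$

These vectors are i.i.d. Gaussian, with covariance $s^2(I+o(1))$ in coordinates orthonormal for $|\cdot|_\Sigma$. The omitted sums have standard deviation $O(n^{-c})$, so w.h.p. $\max_{i\in\mathcal I}|p_i-\tilde p_i|=o(1)$.

With $\mathcal U$ as in Lemma 1(b), consider the box

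$$\mathcal B=\big\{(w_0+u+u',\;b_0+\zeta+b'):u\in\mathcal U,\ u'\perp\mathcal U,\ |u'|\le s,\ |b'|\le s\big\}.$$

Fix $\zeta$ so small that, for large $n$, the density of $\tilde p_i$ on $\mathcal B$ lies between the two values $\exp(-\rho^2/(2s^2)\pm\beta/s^2)$. Let $S=\{i\in\mathcal I:\tilde p_i\in\mathcal B\}$. Its size is binomial with mean at least $cs^re^{7\beta/s^2}$. So w.h.p. $|S|\ge e^{6\beta/s^2}$.

**Step 2: conditioning.** The Gaussian matrix $N$ is a linear function of the vectors $\tilde p_i-\ell(z_0)$ plus an independent remainder. Condition on that remainder, on $S$, on $\tilde p_i$ for $i\notin S$, and on $(u_i',b_i')$ for $i\in S$. Only $u=(u_i)_{i\in S}$ remains random.

The $u_i$ are independent. Each is a Gaussian of covariance $\preceq I$ restricted to $\mathcal U$, with density at least $ce^{-2\beta/s^2}$ there. Since $\sum_{j\notin\mathcal I}\psi_j\psi_j^T\succeq cnI$, we also have

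$$\|N(u)-N(\hat u)\|\le C\sqrt n\,\|u-\hat u\|.$$

Let $\mathcal A$ be the set of $u$ for which $D$ is tight, the conclusions of Lemmas 4 and 6 hold (with a large fixed $K$), and the above bound on $p_i-\tilde p_i$ holds. It suffices to show that $\mathcal A$ has conditional probability $o(1)$ whenever $|S|\ge e^{6\beta/s^2}$.

**Step 3: the optimum is Lipschitz on $\mathcal A$.** Apply Lemma 5 to two points $u,\hat u\in\mathcal A$. We have $\nu\le\|d\|+C\|u-\hat u\|$. By (3), the EDM in (13) has norm at most $C\sqrt n(\|d\|+\|\Delta\|)\le C\sqrt n\,\nu/s$. Hence $\|d\|^2\le C\|u-\hat u\|\nu/s$. It follows that

$$\nu\le Cs^{-1}\|u-\hat u\|,\qquad\|\Delta\|\le Cs^{-2}\|u-\hat u\|.$$

Thus $u\mapsto(x_i)_{i\in S}$ is well defined and $Cs^{-2}$-Lipschitz on $\mathcal A$. Kirszbraun's theorem [12] extends it to $\mathcal U^S$ with the same constant.

**Step 4: $\mathcal A$ is small.** Using this extension, define

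$$\chi_i(u)=\big(\operatorname{dist}((u_i,x_i(u)),\Gamma)-c_0/2\big)_+,\qquad\Phi=\Big(\sum_{i\in S}\chi_i^2\Big)^{1/2}.$$

The function $\Phi$ and each $\chi_i$ are $Cs^{-2}$-Lipschitz. Every limit of bounded approximate solutions of (9) is an exact solution. So Lemma 6 implies that $\Phi=0$ on $\mathcal A$ for large $n$.

Now fix $i$ and all coordinates other than $u_i$. By Lemma 1(b), $\chi_i\ge c_0/2$ at some value of $u_i$. Then $\chi_i\ge c_0/4$ within distance $cs^2$ of that value, an event of probability at least $cs^{2r}e^{-2\beta/s^2}$. Summing over $i\in S$ gives

$$\mathbb E\Phi^2\ge cs^{2r}e^{4\beta/s^2}.$$

Under a Gaussian of covariance $\preceq I$ restricted to a convex set, the variance of a Lipschitz function is at most the square of its Lipschitz constant [6]. Also $(\mathbb E\Phi)^2\le\mathbb P(\Phi>0)\,\mathbb E\Phi^2$ by Cauchy–Schwarz. Therefore

$$\mathbb P(\mathcal A)\le\mathbb P(\Phi=0)\le\frac{\operatorname{Var}\Phi}{\mathbb E\Phi^2}\le Cs^{-4-2r}e^{-4\beta/s^2}\to0.$$

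So w.h.p. $D$ is not tight.

**Step 5: limit points.** By Proposition 1(c), $\operatorname{diag}L_k$ stays away from zero, which settles the claim for the $L_k$. Suppose their hollow parts converge to a solution $D_t$ along a subsequence. By Lemma 3, its configuration still affinely spans $\mathbb R^r$ after any $r+2$ points are deleted.

Given $i$, choose disjoint affine bases $j_0,\dots,j_r$ and $l_0,\dots,l_r$ avoiding $i$, and put $j_{r+1}=l_{r+1}=i$. For every $L\in\kappa(r)$, the matrix

$$\big[(\mathbf e_{j_a}-\mathbf e_{j_0})^TL(\mathbf e_{l_b}-\mathbf e_{l_0})\big]_{1\le a,b\le r+1}$$

is singular. The only diagonal entry of $L$ that it involves is $L_{ii}$, whose cofactor is nonzero at $D_t$. So $L_{ii}$ is a continuous function of the off-diagonal entries when these are near those of $D_t$. Hence $\operatorname{diag}L_k\to0$ along the subsequence, a contradiction. $\blacksquare$

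### Proof of Proposition 1

(a) For hollow $A$, we have $\|M-A\|^2=\|D-A\|^2+4n^2\|\tau\|^2$. Since $\mathcal E(r)$ is the set of hollow members of $\kappa(r)$, both claims follow.

(b) By (a), $L=\mathrm{EDM}(G)$ is a value of $\mathrm{Lower}(M)$. Put $\Omega=\operatorname{Diag}(R\mathbf 1)-R$. The matrix $M-L$ agrees with $R$ off the diagonal and has constant row sums, so it equals $\gamma I-\Omega$ for a scalar $\gamma$. Its trace is zero, so $\gamma=-\operatorname{tr}(V(M-L)V)=-2\theta$. Hence $B-\theta V=G+\Omega/2$.

By (4), the eigenvalues of $\Omega/2$ are at most $(\mu_r-\theta)_+$. This bounds $\Omega_{jj}=(R\mathbf 1)_j$ as claimed. Also by (4), $G$ keeps the positive parts of the top $r$ eigenvalues of $G+\Omega/2$, so it is a nearest point of $\mathcal G$ to that matrix [14]. For $H=G'-G$, this says $\langle\Omega,H\rangle\le\|H\|^2$. The difference of objectives is $\|\mathrm{EDM}(H)\|^2-4\langle\Omega,H\rangle$, and (3) finishes the proof.

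(c) By (6), any sequence along which $g(\tau)\to0$ is bounded. Pass to a subsequence on which $\tau$ and $L$ converge. A limit of nearest points is a nearest point, so $D$ is tight. $\blacksquare$

### Proof of Lemma 1

(a) The function $\varphi_p$ is increasing. Suppose it is never positive. Then $(\Sigma-tI)^{-1}\Sigma w$ stays bounded as $t\uparrow\lambda$. Its limit $x$ satisfies $(\Sigma-\lambda I)x=\Sigma w$ and $|x|^2+2\lambda\le b$. Adding a vector of $\ker(\Sigma-\lambda I)$ to $x$ gives equality, so $p\in\mathcal M$. Thus the open sets $\{p:\varphi_p(\lambda-3\delta)>\delta\}$, which grow as $\delta\downarrow0$, cover $\mathcal K$. One of them contains it.

(b) The equations (9) imply $x^T\Sigma x+\frac12|x|^2(|x|^2-b)=x^T\Sigma w$, so $\Gamma$ is compact. Let $\Pi$ project onto $\ker(\Sigma-\lambda I)$. On $\Gamma$ we have $(\lambda-t)\Pi x=\lambda u$, so $\langle\Pi x,u\rangle>0$ whenever $u\ne0$.

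Suppose $\Pi x=0$ at a point of $\Gamma$. Then $u=0$ and $(\Sigma-tI)x=(\Sigma-\lambda I)x_0$, where $x_0$ is a parameter for $(w_0,b_0)\in\mathcal M$. This gives $|x|\le|x_0|$, and hence $b_0+\zeta=2t+|x|^2\le b_0$, which is false.

So $\Gamma$ is at a positive distance $c_0$ from the closed set

$$\{\Pi x=0\}\cup\{|u|=\zeta,\ \langle\Pi x,u\rangle\le0\}.$$

Every continuous graph meets this set. Indeed, if $\Pi x(u)$ never vanishes, then $u\mapsto-\zeta\Pi x(u)/|\Pi x(u)|$ has a fixed point by Brouwer's theorem. $\blacksquare$

### Proof of Lemma 2

Work on $\mathbf 1^\perp$ with

$$\bar B=B/n=ZZ^T/n+V\big(\operatorname{Diag}\tau-\tfrac1{2n}N\big)V.$$

The second term is $\preceq(\lambda-\delta+3s)I$. So the top eigenvalue of $\bar B$ is at most $C$, and its $(r+1)$st is at most $\lambda-\delta+3s$. The second term maps $Z$ to a matrix of norm $O(\|\tau\|+s\sqrt n)=o(\sqrt n)$. So the $r$th eigenvalue is at least $\lambda-o(1)$.

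Let $\Pi,\Pi'$ be the top $r$ eigenprojectors for two admissible pairs, and put $\alpha=\|(\bar B'-\bar B)\Pi\|$. The top $r$ eigenvalues of $\bar B$ exceed the remaining eigenvalues of $\bar B'$ by $\delta/2$. The $\sin\Theta$ theorem [9] therefore gives

$$\|\Pi-\Pi'\|=\sqrt2\,\|(I-\Pi')\Pi\|\le2\sqrt2\,\alpha/\delta.$$

Consequently the matrix

$$\bar B'\Pi'-\bar B\Pi=\Pi'(\bar B'-\bar B)\Pi+\bar B'\Pi'(I-\Pi)-(I-\Pi')\bar B\Pi$$

has norm at most $C\alpha$. Its rank is at most $2r$.

Put $\bar\theta=(\operatorname{tr}(\bar B\Pi)-\operatorname{tr}\bar B)/(r+1)$. Since $\operatorname{tr}\bar B=\operatorname{tr}\Sigma_n+\mathbf 1^TN\mathbf 1/(2n^2)$, we get $|\bar\theta'-\bar\theta|\le C\alpha+n^{-3/2}\|P\mathbf 1\|$. Taking $(0,0)$ as the unprimed pair shows that $\bar\theta=o(1)$ for every admissible pair. So $\theta=n\bar\theta$ solves (4), the value of Lower is unique, and $G=n(\bar B\Pi-\bar\theta\Pi)$. Hence

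$$\|G'-G\|\le Cn\alpha+C\|P\mathbf 1\|/\sqrt n.$$

Comparing again with $(0,0)$ and using (7) gives the bound on $\|X-Z\|$. The singular values of $X$ are then at least $c\sqrt n$, so $\alpha\le C\|(\bar B'-\bar B)X\|/\sqrt n$. Now (7) gives (11).

Finally, (10) is row $j$ of $\bar BX=X(X^TX/n+\bar\theta I)$. Here $X^TX/n$ and $X^TZ/n$ are $\Sigma+o(1)$, and the centering contributes $X^T(\tau-N\mathbf 1/(2n))/n=o(1)$. $\blacksquare$

### Proof of Lemma 3

Let $H=XX^T-ZZ^T$, which has rank at most $2r$. Optimality and (3) give

$$\|\mathrm{EDM}(H)\|^2\le2\langle N,\mathrm{EDM}(H)\rangle=4\langle N\mathbf 1,q\rangle-4\langle N,H\rangle\le Csn\|\mathrm{EDM}(H)\|.$$

The norm bounds follow from (3) and (7). The residual has entries

$$R_{jl}=N_{jl}-q_j-q_l+2\langle x_j,x_l\rangle-2\langle z_j,z_l\rangle,$$

so $(R\mathbf 1)_j=2nt_j$. The stationarity condition $\sum_lR_{jl}(x_j-x_l)=0$ is then (12). The last claim follows from Proposition 1(b). $\blacksquare$

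### Proof of Lemma 4

W.h.p. $\|W\|_{\rm op}\le3\sqrt n$. There are $\exp(O(ns^{2/3}\log(1/s)))$ sets $T$. For each $T$ and $i$, the chi-square bound gives

$$\mathbb P\Big(\sum_{j\in T}W_{ij}^2>\sqrt s\,n\Big)\le2^{|T|/2}e^{-\sqrt s\,n/4}.$$

Since $s\to0$ and $s\ge c/\sqrt{\log n}$, a union bound proves (i).

For (ii), fix $T$, $f$, and $U$ with $\|U\|=1$. The variables $\gamma_j=z_j^T\Sigma_n^{-1}(WU)_j$, for $j\notin T$, are independent centered Gaussians. Their variances $\|U\Sigma_n^{-1}z_j\|^2$ are at most $C$, and they sum to at least $n\operatorname{tr}(U\Sigma_n^{-1}U^T)-C|T|\ge cn$. Hence

$$\mathbb E\sum_{j\notin T}|\gamma_j-f(z_j)|\ge\sum_{j\notin T}\mathbb E|\gamma_j|\ge cn.$$

The sum is a $C\sqrt n$-Lipschitz function of standard Gaussians. By Gaussian concentration [5], it is at least half its mean except with probability $e^{-cn}$.

When $\|W\|_{\rm op}\le3\sqrt n$, the linear map $U\mapsto\gamma$ has norm at most $Cn$ into $\ell_1$. So we need only consider vectors $(f(z_j))_{j\notin T}$ of $\ell_1$ norm $O(n)$, and these lie in a space of bounded dimension. Take a net for $U$ of small constant mesh, and an $\ell_1$ net for these vectors whose mesh is a small multiple of $n$. Over all $T$, this gives $e^{o(n)}$ cases. A union bound proves (ii), because $\sigma n=sn^{3/2}$. $\blacksquare$

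### Proof of Lemma 5

Let $T=\{j:|t_j|>\sqrt s\text{ or }|x_j'-z_j|>1\}$. By Lemma 3, $|T|\le Csn\le s^{2/3}n$. Write $\Delta=U+Y$, where $U$ keeps the rows in $T$ and $Y$ keeps the others. Put

$$\Lambda=\frac{X^TX}n,\qquad E=\Lambda'-\Lambda,\qquad A=\frac{\Delta^TZ}n,\qquad\gamma=\frac{\Delta^Tq+X'^Td}{2n}.$$

Alignment makes $A$ symmetric, so Lemma 3 gives

$$\Lambda=\Sigma_n+O(s),\qquad\sqrt n\,\|E-2A\|\le Cs\|\Delta\|,\qquad\sqrt n\,|\gamma|\le C(s\|\Delta\|+\nu).$$

Subtracting the two copies of (12) gives

$$(\Lambda-t_jI)\Delta_j+Ex_j'-Az_j-\gamma+\tfrac1{2n}(N'\Delta)_j=\xi_j,\tag{19}$$

where $\xi_j=(t_j'-t_j)x_j'-\frac1{2n}(PX)_j$. Since $\|t'-t\|\le\nu$, we have $\sum_{j\notin T}|\xi_j|^2\le C\nu^2$.

**The rows outside $T$.** Put $\omega=\sqrt s\,\|\Delta\|+\nu$. The estimates above turn (19) into

$$\sum_{j\notin T}|\Sigma_n\Delta_j+Az_j|^2\le C\omega^2.$$

Let $A_0=Y^TZ/n$. Then $\sqrt n\,\|A_0\|\le C\|Y\|$, and $|T|\le Csn$ gives $\sqrt n\,\|A-A_0\|\le C\omega$. Pairing with the $\Delta_j$, we find

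$$C\omega\|Y\|\ge\sum_{j\notin T}\Delta_j^T\Sigma_n\Delta_j+n\langle A,A_0\rangle\ge c\|Y\|^2-C\omega\|Y\|.$$

Hence $\|Y\|\le C\omega$, and then $\sqrt n\,\|E\|\le C\omega$.

**The rows in $T$.** For $j\notin T$, rearrange (19) as

$$\Sigma_n\Delta_j+\tfrac1{2n}(N'U)_j+(E-A)z_j-\gamma=\xi_j+(\Sigma_n-\Lambda+t_jI)\Delta_j-E(x_j'-z_j)-\tfrac1{2n}(N'Y)_j.$$

By Cauchy–Schwarz, the norms of the right sides sum to at most $C\sqrt n(s\omega+\nu)$. The same bound holds for $\sum_{j\notin T}|\langle z_j,\Delta_j\rangle|$, because

$$2\langle z_j,\Delta_j\rangle=d_j-\langle x_j+x_j'-2z_j,\Delta_j\rangle.$$

Multiply the rearranged equation by $z_j^T\Sigma_n^{-1}$. The terms $(E-A)z_j-\gamma$ become a quadratic polynomial in $z_j$. Property (ii) now yields $s\|U\|\le C(s\omega+\nu)$. Therefore

$$s\|\Delta\|\le C(s^{3/2}\|\Delta\|+\nu).$$

So $\|\Delta\|\le C\nu/s$ and $\|Y\|\le C\nu/\sqrt s$. By property (i),

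$$|(N'\Delta)_i|\le s^{5/4}n\|U\|+3sn\|Y\|\le Cs^{1/4}n\nu.$$

**The tight case.** Evaluate each input's objective at the other input's optimum. The two increases are nonnegative, and one is at least $2n\|d\|^2$ by Proposition 1(b). Their sum is twice the right side of (13). $\blacksquare$

### Proof of Lemma 6

In this proof, primes refer to the actual input, so $N'=\sigma W$. We may assume that $N'$ is spreading. For $i\in\mathcal I$, let $v$ be row $i$ of $N'$, put $P=\mathbf e_iv^T+v\mathbf e_i^T$, and let $N=N'-P$. Then $\|N\|_{\rm op}\le\|N'\|_{\rm op}$.

Choose an optimal configuration $X$ as a measurable function of $N$, so that it is independent of $v$. Given any $N$ with $\|N\|_{\rm op}\le3sn$, Lemma 3 shows that $(X-Z)^Tv/n$ is Gaussian with standard deviation $O(s^2)$. Its norm exceeds $\sqrt s$ with probability at most $Ce^{-c/s^3}$. So w.h.p. this happens for no $i\in\mathcal I$.

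Now suppose that the actual input is tight and $|p_i|\le K$. Then $|\mathbf 1^Tv|$, $|Z^Tv|$ and $|X^Tv|$ are at most $Cn$. Row $i$ of $N$ vanishes, so pairing (12) with $x_i$ gives $|x_i|^4\le C(|x_i|^2+|x_i|)$. Thus

$$|x_i|\le C,\qquad|x_i'|^2\le C+\|d\|,\qquad\nu\le C+\|d\|.$$

By (13) and the bound $s\|\Delta\|\le C\nu$,

$$\begin{aligned}\|d\|^2&\le\frac2n\sum_jv_j\big(d_i+d_j-2\langle\Delta_i,x_j\rangle-2\langle x_i',\Delta_j\rangle\big)\\&\le C\big(\|d\|+|\Delta_i|+s|x_i'|\,\|\Delta\|\big)\le C(1+\|d\|)^{3/2}.\end{aligned}$$

So $\|d\|$, $\nu$ and $|x_i'|$ are bounded. Lemma 5 now gives

$$\tfrac1n|(N'(X'-Z))_i|\le\sqrt s+Cs^{1/4}=o(1).$$

Substituting this into (12) yields $(\Sigma-t_i'I)x_i'=\Sigma w_i+o(1)$. The definition of $t_i'$ gives $2t_i'+|x_i'|^2=b_i+o(1)$, and Lemma 3 gives $t_i'\le\lambda+o(1)$. $\blacksquare$
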